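# Nonnegative Blind Source Separation With Arbitrary Supports and Independent Amplitudes: Polynomial-Time Identification Under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse component analysis seeks to separate nonnegative sources that depend on each other and never appear alone. Existing guarantees restrict where the zeros of the sources may lie. This paper removes that restriction when the nonzero values are random. The supports may be arbitrary. The nonzero values are independent, and each source draws them from its own unknown distribution on $(0,\infty)$, with infinite support and an exponential moment. We prove that a nonnegative mixing matrix of full column rank is then identifiable, even under Gaussian noise of unknown covariance. We also give an algorithm that estimates it under Gaussian noise of known covariance or under Poisson noise. Its sample size and running time are polynomial in the dimensions, the conditioning, the noise level, the inverse accuracy and the inverse of the smallest activity rate. The degree of the polynomial is large, and it depends only on the amplitude distributions. The proof rests on linear moment identities that every source satisfies, whatever the joint pattern of zeros.

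**Index Terms**—Blind source separation, nonnegative sources, dependent sources, sparse component analysis, semidefinite programming.

## I. Introduction

Blind source separation (BSS) infers unknown signals from linear mixtures of them. Its nonnegative form (NBSS) arises in microscopy, spectral unmixing and topic modeling. The signals in these applications are often sparse, and they tend to switch on and off together. Three families of methods bear on this situation: independent component analysis (ICA), determinant maximization and dictionary learning.

ICA identifies non-Gaussian sources [2], including nonnegative ones [3]. It has polynomial-time versions that tolerate Gaussian noise [4], and moment-based versions for Poisson counts [5]. All of them need independent sources, so they exclude correlated activity.

Determinant maximization allows dependence [6]. Yang *et al.* [1] interpreted the determinant as a measure of joint sparseness, the D-measure, with the aim of dispensing with both independence and pure-source samples. Their identifiability theorem assumes a square source submatrix of D-measure one. By their Proposition 1, this still means one pure sample per source, a case solvable in polynomial time [7]. Later work relaxed this assumption to the sufficiently scattered condition [8], [9] and proved stability under small bounded noise [10]. These theorems describe the global optimum of a nonconvex problem. They do not make the error vanish at a fixed noise level.

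Dictionary learning is tractable for random supports [11], [12]. Sum-of-squares methods allow weak dependence, provided that certain mixed moments vanish [13], [14]. Stronger correlations can be handled from a good initial point [15]. The closest work is that of Awasthi and Vijayaraghavan [16], who study arbitrary supports with random values. Their efficient algorithm needs an incoherent dictionary, very sparse columns and some samples with random supports. The related model of variance-dependent sources [17] uses zero-mean amplitudes, which make the sources uncorrelated. Positive amplitudes give no such cancellation.

A basic question remains: which patterns of zeros permit efficient separation? We show that all of them do, provided that each source is active at an inverse-polynomial rate and the nonzero values are independent. Each source may have its own unknown amplitude distribution on $(0,\infty)$, with infinite support and an exponential moment. A mixing matrix of full column rank can then be estimated in polynomial time, under Gaussian noise of known covariance or under Poisson noise (Theorem 1). It is identifiable even if the Gaussian covariance is unknown (Theorem 2). The supports may be nested, disjoint, equal or adversarial, and the amplitudes may stay away from zero. To our knowledge, neither statement was known, even without noise.

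The proof starts from a dimension count. An operator $f(s)\,d/ds+h(s)$ with $f(0)=h(0)=0$ ignores a source that is off. If $\deg f\le5$ and $\deg h\le10$, it has 15 coefficients. It can therefore be chosen to have mean zero on the 14-dimensional space of polynomials of degree at most 13, whatever the amplitude distribution. Such identities can be found from the observations by linear algebra. The difficulty is that the pattern of zeros can create many other identities. We show that all of them lack certain terms, and that this suffices to find the mixing matrix.

Several ingredients are borrowed. The identities are of Stein type [18], and a related use of differential equations appears in polynomial reconstruction [19]. Evaluating a generating function away from the origin comes from ICA [20], [4]. The semidefinite program adapts the computation of real radicals [21]. Diagonalizing a random element of a commutative algebra is a standard step; see, e.g., [22].

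The result has limits. Unlike [1] and [8], it needs random amplitudes. Unlike [13]–[16] in their general forms, it needs each source to keep one amplitude distribution and at least as many sensors as sources. The exponents are far too large for direct use.

Section II develops the model, the algorithm and the two theorems. Section III gives examples, and Section IV concludes. The proofs are in the appendices. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $\mathcal P_d$ | real polynomials of degree at most $d$ |
| $\Vert q\Vert$ | Euclidean norm of a vector, or of the coefficients of a polynomial or tuple of polynomials |
| $\Vert B\Vert$, $\Vert B\Vert_F$ | spectral and Frobenius norms of a matrix |
| $F_{[k]}$ | homogeneous part of degree $k$ of $F$ |
| $\Pi_{\mathcal T}$ | orthogonal projector onto a subspace $\mathcal T$ |

## II. NBSS Based on Moment Identities

There are $n$ sources, $m$ sensors and $K$ observations $x_1,\dots,x_K$. The source vector $s_t$ has entries

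$$s_{it}=b_{it}z_{it},\qquad b_{it}\in\{0,1\}.\tag{1}$$

Call a probability distribution $\nu$ on $(0,\infty)$ *admissible* if its support is infinite and $\int e^{cz}d\nu<\infty$ for some $c>0$. We assume the following.

- **A1)** The $b_{it}$ are fixed and unknown. The $z_{it}$ are independent, and $z_{it}$ has an unknown admissible distribution $\nu_i$.
- **A2)** $m\ge n\ge2$, and the mixing matrix $A=[a_1,\dots,a_n]$ is nonnegative with full column rank.
- **A3)** Given the sources, the $x_t$ are independent. Either $x_t\sim\mathcal N(As_t,\Gamma)$ for all $t$, where $\Gamma=0$ is allowed, or every $x_t$ has independent Poisson entries with mean vector $As_t$.

Let $b$ and $s$ denote $b_t$ and $s_t$ at a uniformly random time $t$, and put

$$\Phi(u)=\mathbb E\,e^{u^TAs}.\tag{2}$$

Propositions 2 and 3 below use only the distribution of $b$. They hold for every distribution on $\{0,1\}^n$ under which each source is sometimes active.

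### A. Amplitude index

Since ICA is a special case, any quantitative result must depend on how far the amplitudes are from Gaussian. We capture this by one number per distribution, using two known facts.

**Lemma 1:**

(a) Real-analytic functions on an interval whose Wronskian vanishes identically are linearly dependent [23].

(b) If $f$ is smooth and $|f^{(l)}|\ge c>0$ on an interval, where $l\ge1$, then $\{|f|\le\delta\}$ has measure at most $C_l(\delta/c)^{1/l}$ in that interval [24].

For admissible $\nu$, put $\varphi(\omega)=\int e^{\omega z}d\nu$ and $d\nu^\omega=e^{\omega z}d\nu$. Both $\int q^2d\nu^\omega$ and $\int zq^2d\nu^\omega$ are positive for every nonzero polynomial $q$. Hence, for $5\le r\le9$, there are unique monic polynomials $\chi$ and $\tilde\chi$ that are orthogonal to $\mathcal P_r$ under $\nu^\omega$ and satisfy

$$\deg\chi=r+2,\qquad\chi(0)=0,\qquad\deg\tilde\chi=r+1.$$

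Define

$$U_r(\omega)=\chi'(0),\qquad V_r(\omega)=\int\chi'\,d\nu^\omega,\qquad\tilde V_r(\omega)=\int\tilde\chi'\,d\nu^\omega.\tag{3}$$

**Proposition 1:** For every admissible $\nu$, all sufficiently large $M\ge1$ satisfy the following conditions.

- **c1)** $\varphi(1/M)\le2$.
- **c2)** $\|q\|^2/M\le\int z^\ell q^2d\nu^\omega\le M\|q\|^2$ for $q\in\mathcal P_{12}$, $\ell\in\{0,1\}$ and $|\omega|\le1/M$.
- **c3)** Let $5\le r\le9$, $\lambda\in\mathbb R$ and $0<\delta\le1$. For each of $\tilde V_r$ and $U_r+\lambda V_r$, the subset of $[-1/M,1/M]$ where its modulus is at most $\delta$ has measure at most $M\delta^{1/M}$.

*Proof:* See Appendix A. ∎

We call such an $M$ an *index* of $\nu$. From now on, $M$ is a common index of $\nu_1,\dots,\nu_n$. It does not grow with $n$ if, for example, the distributions come from a fixed finite list. The scale of each source can be absorbed into $A$.

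All other parameters are collected in one number $R\ge2$ with

$$m,\quad\|A\|,\quad\frac1{\sigma_{\min}(A)},\quad\|\Gamma\|,\quad\frac1{\min_i\Pr(b_i=1)}\quad\le\ R.\tag{4}$$

The bound on $\Gamma$ is omitted in the Poisson case. In $R^{O(1)}$ and $R^{-O(1)}$, the exponent depends only on $M$.

### B. NBSS model

Draw an $n\times m$ standard Gaussian matrix $G$ and an independent $\theta\sim\mathcal N(0,R^{-2C_0}I_n)$. Here $C_0$ is a large constant depending on $M$. Let $\bar A=GA$. Denote its columns by $\bar a_i$ and the rows of its inverse by $w_i^T$. For a polynomial $g(y)$ on $\mathbb R^n$, define

$$\langle g\rangle=\mathbb E\big[g(\bar As)\,e^{\theta^T\bar As}\big].\tag{5}$$

The moments $\langle y^\alpha\rangle$ are the derivatives of $\Phi(G^T\theta)$ with respect to $\theta$.

For $1\le k\le5$, let $\mathcal S_k$ be the space of pairs $P=(F,h)$, where $F:\mathbb R^n\to\mathbb R^n$ is a polynomial vector field of degree at most $k$ and $h\in\mathcal P_{10}$. The *residual* of $P$ is

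$$\rho(P)=\max_{g\in\mathcal P_{13},\ \|g\|\le1}\big|\langle F\cdot\nabla g+hg\rangle\big|.\tag{6}$$

Its square is a quadratic form in $P$, determined by the moments of order at most 23.

**Proposition 2:** With probability at least $1-3R^{-4}$ over $G$ and $\theta$,

$$\|G\|,\ \|\bar A\|,\ \|\bar A^{-1}\|\le R^{O(1)},\qquad\|G^T\theta\|\le u_0:=\frac1{6MR^2},\tag{7}$$

and the following two statements hold.

(a) For every $i$ there are univariate $f_i\in\mathcal P_5$ and $h_i\in\mathcal P_{10}$, both vanishing at zero, such that the pair

$$\big(f_i(w_i^Ty)\,\bar a_i,\ h_i(w_i^Ty)\big)$$

has residual zero. The largest modulus of a coefficient of $f_i$ is one, and $\|h_i\|\le R^{O(1)}$.

(b) For every $k$, every $P=(F,h)\in\mathcal S_k$ and all $i\ne j$,

$$\big(w_i^TF_{[k]}(\bar a_j)\big)^2\le R^{O(1)}\,\|P\|\,\rho(P).\tag{8}$$

*Proof:* See Appendix B. ∎

To see why this helps, consider the equations $\xi^TF_{[k]}(y)=0$ supplied by all pairs of residual zero. By (a), every solution $(y,\xi)$ satisfies $(\xi^T\bar a_i)(w_i^Ty)=0$ for all $i$. By (b), every $(\bar a_j,w_i)$ with $i\ne j$ is a solution. Hence $\xi^TBy$ vanishes on all solutions exactly when $B$ belongs to

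$$\mathcal D=\{\bar A\operatorname{diag}(c)\bar A^{-1}:c\in\mathbb R^n\}.\tag{9}$$

The eigenvectors of a generic element of $\mathcal D$ are the $\bar a_i$. We now compute $\mathcal D$ without solving the equations.

Let $0<\epsilon<1$ and $\tau_k=\epsilon^{3^{k-1}}$. Let $\hat\rho$ be (6) evaluated with estimated moments, and define on $\mathcal S_k$

$$Q_k(P)=\tau_k^2\|P\|^2+\tau_k^{-4}\hat\rho(P)^2.\tag{10}$$

The unknown of the model is a linear functional $\mathcal L$. It acts on polynomials in $(y,\xi)$ that have degree at most 10 in $y$ and are homogeneous quadratic in $\xi$. Write

$$N(F)=\mathcal L\big[(\xi^TF(y))^2\big],\qquad Z(B)=\mathcal L\big[(\xi^TBy)^2\big].$$

Here $Z$ is a quadratic form on $n\times n$ matrices with the Frobenius inner product. The model is

$$\begin{aligned}&\text{Maximize: the sum of the }n+1\text{ smallest eigenvalues of }Z\\&\text{s.t. }\begin{cases}0\le N(F)\le\|F\|^2&\text{for all }F\text{ of degree at most }5,\\N(F_{[k]})\le\epsilon\,Q_k(P)&\text{for all }P=(F,h)\in\mathcal S_k,\ 1\le k\le5.\end{cases}\end{aligned}\tag{11}$$

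The objective is concave and the constraints are linear matrix inequalities. Thus (11) is a semidefinite program of size $n^{O(1)}$ [25].

**Proposition 3:** Assume the conclusions of Proposition 2, and suppose that every moment of order at most 23 is estimated within $\epsilon^{243}$. Take a feasible point of (11) that attains at least half of the optimum. Let $\mathcal T$ be the span of the eigenvectors of $Z$ for its $n$ smallest eigenvalues. Then, with an exponent independent of $\epsilon$,

$$\|\Pi_{\mathcal T}-\Pi_{\mathcal D}\|\le R^{O(1)}\epsilon^{1/10}.\tag{12}$$

*Proof:* See Appendix C. ∎

### C. Algorithm derivation

The model uses the data only through $\Phi$. For Gaussian and Poisson noise, respectively, unbiased estimates of $\Phi$ are

$$\hat\Phi(u)=\frac1K\sum_te^{u^Tx_t-u^T\Gamma u/2},\qquad\hat\Phi(u)=\frac1K\sum_t\prod_{l=1}^m(1+u_l)^{x_{lt}}.\tag{13}$$

Set $\epsilon=R^{-C_1}$ for a large constant $C_1$ depending on $M$. The algorithm is as follows.

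1. *Preprocessing:* Draw $G$ and $\theta$. Compute the derivatives of $\hat\Phi(G^T\theta)$ up to order 23, and compute $\hat H=\nabla^2\hat\Phi(0)$.
2. *Optimization:* Solve (11) to within a factor of two and form $\mathcal T$.
3. *Diagonalization:* Draw an $n\times n$ standard Gaussian matrix $\Xi$. Compute the eigenvectors $v_1,\dots,v_n$ of the matrix $\Pi_{\mathcal T}(\Xi)$.
4. *Output:* Form $\hat HG^T(G\hat HG^T)^{-1}v_i$. Scale it to unit norm and nonnegative entry sum, and call the result $\hat a_i$.

*Remark 1:* The algorithm estimates neither the amplitude distributions nor the distribution of $b$. The latter has $2^n-1$ free parameters.

*Remark 2:* The pseudoinverse of $[\hat a_1,\dots,\hat a_n]$ serves as the unmixing matrix. As with the true unmixing matrix, the sensor noise remains in the separated signals.

### D. Computational complexity and source identifiability

Operations are counted in real arithmetic, including exponentials and Gaussian sampling. Eigenvectors are needed only to inverse-polynomial accuracy.

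**Theorem 1 (Polynomial-Time Estimation):** For every $M$ there is a constant $C$ with the following property. Assume A1)–A3) and (4), and let $M$ be an index of every $\nu_i$. Suppose that $n$, $M$, $R$ and the type of noise are known. In the Gaussian case, suppose that $\Gamma$ is known, or that $m>n$ and $\Gamma=\sigma^2I$ with $\sigma$ unknown.

If $K\ge R^C$, the algorithm uses at most $KR^C$ operations. With probability at least $1-1/R$, its output can be ordered so that

$$\left\|\hat a_i-\frac{a_i}{\|a_i\|}\right\|\le\frac1R,\qquad i=1,\dots,n.\tag{14}$$

*Proof:* See Appendix D. ∎

Any accuracy can be reached by increasing $R$. The supports enter only through the smallest activity rate in (4).

**Theorem 2 (Source Identifiability):** Consider all models of the following form.

- The vector $b$ has any distribution on $\{0,1\}^n$ with $\Pr(b_i=1)>0$ for every $i$.
- The sources are $s_i=b_iz_i$, where the $z_i$ have admissible distributions and are independent of each other and of $b$.
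- The matrix $A$ satisfies A2), and $x\sim\mathcal N(As,\Gamma)$ given $s$.

Within this class, the distribution of $x$ determines $n$ and $\Gamma$. It also determines $A$ and the joint distribution of the sources, up to permutation and positive scaling. The same holds, without $\Gamma$, within the class of Poisson models.

*Proof:* See Appendix E. ∎

## III. Examples

The examples in this section are analytical. No numerical experiments are reported.

### A. Sparse sources that the D-measure does not separate

Let $m=n=3$ with no noise. Exactly two sources are active at each time, and each pair occurs $K/3$ times. The amplitudes are uniform on $[2,3]$. No support contains another, and there are no pure samples.

For $\{i,j,l\}=\{1,2,3\}$, the signal $s_j+s_l-\frac23s_i$ is nonnegative. Normalize these three signals and the three sources to sum to one, obtaining matrices $Y$ and $S$. Then $Y=TS$, and the law of large numbers gives

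$$T\to\tfrac34\big(\mathbf 1\mathbf 1^T-\tfrac53I\big),\qquad\det T\to\tfrac{25}{16}.$$

The matrix $Y$ is feasible for the model of [1], and $\det(YY^T)=(\det T)^2\det(SS^T)$. Every optimal unmixing matrix $W^*$ of that model therefore has $|\det(W^*A)|\ge25/16-o(1)$ in this normalization. Hence $W^*A$ cannot approach a permutation matrix. Theorem 1 applies to this mixture, with or without noise.

### B. Correlated photon counts and topics

With Poisson observations and gamma amplitudes, (1) is a gamma-Poisson factor model in which each sample uses a subset of the factors. The samples may be pixels containing several fluorophores, or documents containing several topics. Theorem 1 allows any joint distribution of these subsets. It needs no pure pixels or anchor words, and it does not need the independent factors of [5].

### C. Role of the amplitude assumptions

Theorem 2 fails if any one of the following three assumptions is simply deleted.

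*Infinite support.* Let all amplitudes equal one, and let $a_2-a_1\ge0$. The matrix $[a_1,a_2]$ with patterns $(1,0)$ and $(0,1)$ gives the same data as $[a_1,a_2-a_1]$ with patterns $(1,0)$ and $(1,1)$.

*Positivity.* Let all sources be always active with standard Gaussian amplitudes. A positive $A$ can then be multiplied on the right by any small rotation.

*Independence.* Let all sources be always active, and let $A$ be positive. For any nonnegative $B$ near the identity, $(AB^{-1})(Bs)$ is another model with positive, dependent amplitudes.

## IV. Conclusion

With independent admissible amplitudes and a mixing matrix of full column rank, dependence between the supports is no obstacle to NBSS. The mixing matrix is identifiable for every pattern in which each source has a positive activity rate. If these rates are inverse-polynomial, it can be estimated in polynomial time under Poisson noise or Gaussian noise of known covariance. This includes mixtures on which determinant maximization is inconsistent. Practical exponents, efficient estimation under a general unknown noise covariance, and the case $m<n$ are not settled here.

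## Appendix A: Proof of Proposition 1

Let $\varphi$ be finite on $(-\infty,c)$, where $c>0$. On this interval, $\varphi$ and the coefficients of $\chi$ and $\tilde\chi$ are analytic. Conditions c1) and c2) hold for large $M$ by continuity and positive definiteness. For c3), fix $r$ and drop it from the subscripts.

*1) The functions in c3) are not identically zero.* Since $\nu$ is carried by $(0,\infty)$, every $\varphi^{(l)}(\omega)$ tends to zero as $\omega\to-\infty$.

The functions $1,\varphi,\dots,\varphi^{(r)}$ are linearly independent. Indeed, suppose that $c_0+\int q\,d\nu^\omega\equiv0$. The limit gives $c_0=0$. Applying $q(\partial)$, where $\partial=d/d\omega$, gives $\int q^2d\nu^\omega=0$, so $q=0$.

For every polynomial $q$,

$$\begin{aligned}q(\partial)1&=q(0),&q(\partial)\varphi^{(l)}&=\int z^lq\,d\nu^\omega,\\q(\partial)\omega&=q'(0)+\omega q(0),&q(\partial)(\omega\varphi)&=\int(q'+\omega q)\,d\nu^\omega.\end{aligned}\tag{15}$$

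Fix a point $\omega$ and take $q=\chi$, with its coefficients frozen at that point. There, $\chi(\partial)$ annihilates $1,\varphi,\dots,\varphi^{(r)}$ and maps $\omega(1+\lambda\varphi)$ to $U+\lambda V$.

Suppose that $U+\lambda V\equiv0$. Then the $r+3$ coefficients of $\chi$ form a nonzero null vector of the Wronskian matrix of these $r+3$ functions, at every point. By Lemma 1(a) and the independence just shown, $\omega(1+\lambda\varphi)$ is a linear combination of $1,\varphi,\dots,\varphi^{(r)}$. But it is unbounded as $\omega\to-\infty$, while they are bounded. This is a contradiction.

If $\tilde V\equiv0$, the same argument with $\tilde\chi$ makes $\omega\varphi$ a linear combination of $\varphi,\dots,\varphi^{(r)}$. Thus $\omega$ is a combination of the ratios $\varphi^{(l)}/\varphi$. Each ratio is positive. It is also nondecreasing, because its derivative is the covariance of $z^l$ and $z$ under $\nu^\omega/\varphi(\omega)$. The ratios are therefore bounded on $(-\infty,0]$, again a contradiction.

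*2) The sublevel bound.* Let $\mathcal F$ be the span of $U$, $V$ and $\tilde V$. It is a finite-dimensional space of analytic functions. Hence, for some $L$,

$$\|f\|_*=\max_{0\le l\le L}|f^{(l)}(0)|$$

is a norm on $\mathcal F$. By equivalence of norms, there is an interval around zero on which every $f\in\mathcal F$ satisfies $|f^{(l)}|\ge\|f\|_*/2$ throughout, for some $l\le L$ depending on $f$.

By step 1, $\|\tilde V\|_*>0$ and $U$ is not in the span of $V$. Thus $\inf_\lambda\|U+\lambda V\|_*>0$. If $l\ge1$, Lemma 1(b) bounds the sublevel sets uniformly in $\lambda$. If $l=0$, they are empty for all $\delta$ below a fixed constant. In both cases c3) follows for large $M$. ∎

## Appendix B: Proof of Proposition 2

*1) The random choices.* A square standard Gaussian matrix $G_0$ of order $n$ satisfies $\Pr(\|G_0^{-1}\|\ge x)\le2.35\sqrt n/x$ [26]. Apply this to the restriction of $G$ to the range of $A$, and apply Markov's inequality to $\|G\|_F^2$. The first part of (7) then fails with probability at most $R^{-4}$. For large $C_0$, the second part adds at most $R^{-4}$.

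Put $\omega=\bar A^T\theta$. By (7), $\|\omega\|_1\le1/M$. Condition c1) and Jensen's inequality give

$$2^{-M|\omega_l|}\le\varphi_l(\omega_l)\le2^{M|\omega_l|}.\tag{16}$$

Hence the product of the $\varphi_l(\omega_l)$ over any set of indices lies in $[1/2,2]$.

For $i\ne j$ and $\ell\in\{0,1\}$, define

$$\pi_\ell=\mathbb E\Big[\mathbf 1\{b_i=\ell,\ b_j=1\}\prod_{l\ne i,j}\varphi_l(\omega_l)^{b_l}\Big].$$

Then $\pi_0+\pi_1\ge1/(2R)$, and neither number depends on $\omega_i$.

Given $G$ and the other coordinates of $\omega$, the variable $\omega_i$ is Gaussian with standard deviation at least $R^{-C_0}\sigma_{\min}(\bar A)$. Its conditional density is thus at most $R^{O(1)}$. Apply c3) to $\nu_i$, with $\lambda=\pi_1/\pi_0$ when $\pi_0>0$ and a sufficiently small $\delta=R^{-O(1)}$. A union bound over $i$, $j$ and $r$ shows that, outside a further event of probability $R^{-4}$,

$$|\pi_0U_r(\omega_i)+\pi_1V_r(\omega_i)|\ge R^{-O(1)}\pi_0,\qquad|\tilde V_r(\omega_i)|\ge R^{-O(1)}.\tag{17}$$

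The first inequality is trivial when $\pi_0=0$.

We now pass to source coordinates. A polynomial $g$ becomes $g(\bar As)$, and a field $F$ becomes $\bar A^{-1}F(\bar As)$. The expression $F\cdot\nabla g+hg$ is unchanged, and coefficient norms change by factors of at most $R^{O(1)}$. In these coordinates, $\langle\cdot\rangle$ is an average over $b$ of product measures. The $l$th factor is the unit mass at zero if $b_l=0$, and $\nu_l^{\omega_l}$ if $b_l=1$. By c2) and (16), the moments of order at most 23 of each product measure are at most $R^{O(1)}$.

*2) Proof of (a).* The pairs $f\in\mathcal P_5$, $h\in\mathcal P_{10}$ with $f(0)=h(0)=0$ form a space of dimension 15. The 14 linear conditions

$$\int(fq'+hq)\,d\nu_i^{\omega_i}=0,\qquad q\in\mathcal P_{13},\tag{18}$$

therefore have a nonzero solution. Taking $q=h$ and using c2) gives $\|h\|\le R^{O(1)}\|f\|$. In particular $f\ne0$, and we normalize it as required.

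Now let $g$ be an $n$-variate polynomial of degree at most 13. If $b_i=0$, then $f(s_i)\partial_ig+h(s_i)g$ vanishes. If $b_i=1$, its integral over $s_i$ vanishes by (18). Hence the residual is zero.

*3) Proof of (b).* The number $\beta=w_i^TF_{[k]}(\bar a_j)$ is, in source coordinates, the coefficient of $s_j^k$ in the component $F_i$. Put $r=10-k$, so that $r\ge k$. Let $\chi$ and $\tilde\chi$ be the polynomials of Section II-A for $\nu_i^{\omega_i}$ and this $r$.

Choose $\psi\in z\mathcal P_k$ and $\tilde\psi\in z^2\mathcal P_k$ such that, under $\nu_j^{\omega_j}$, each is orthogonal to $\mathcal P_{k-1}$ and has inner product one with $z^k$. By c2), they exist, and all four polynomials have norm at most $R^{O(1)}$.

First take $g=\chi(s_i)\psi(s_j)$. Its degree is at most $(r+2)+(k+1)=13$, and

$$F\cdot\nabla g+hg=F_i\chi'\psi+F_j\chi\psi'+h\chi\psi.\tag{19}$$

We integrate the three terms.

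- The first vanishes when $b_j=0$. When $b_j=1$, a monomial of $F_i$ survives integration over $s_j$ only if it contains $s_j^k$. As $\deg F_i\le k$, that monomial is $s_j^k$ itself. This term contributes $\beta(\pi_0U_r+\pi_1V_r)$.
- The second vanishes when $b_i=0$, since $\chi(0)=0$. When $b_i=1$, it integrates to zero, since $\deg F_j\le k\le r$.
- The third vanishes unless $b_i=b_j=1$. A monomial of $h$ that survives integration over $s_j$ contains $s_j^k$. Its degree in $s_i$ is then at most $10-k=r$, so it integrates to zero against $\chi$.

By (17), it follows that

$$|\beta|\pi_0\le R^{O(1)}\rho(P).\tag{20}$$

Next take $g=\tilde\chi(s_i)\tilde\psi(s_j)$, again of degree at most 13. When $b_j=0$, all three terms vanish, because $\tilde\psi(0)=\tilde\psi'(0)=0$. When $b_i=b_j=1$, the argument above leaves only $\beta\pi_1\tilde V_r$. The remaining patterns have $b_i=0$ and $b_j=1$. Their probability is at most $2\pi_0$, so they contribute at most $R^{O(1)}\pi_0\|P\|$ in modulus. Thus

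$$|\beta|\pi_1\le R^{O(1)}\big(\rho(P)+\pi_0\|P\|\big).\tag{21}$$

Multiply (20) and (21) by $|\beta|$ and add. Use $|\beta|\le R^{O(1)}\|P\|$ in the terms containing $\rho(P)$, and use (20) in the last term. This gives

$$\beta^2(\pi_0+\pi_1)\le R^{O(1)}\|P\|\rho(P).$$

Since $\pi_0+\pi_1\ge1/(2R)$, (8) follows. ∎

## Appendix C: Proof of Proposition 3

Since $\epsilon^{243}\le\tau_k^3$ for $k\le5$, every $P\in\mathcal S_k$ satisfies

$$|\hat\rho(P)-\rho(P)|\le R^{O(1)}\tau_k^3\|P\|.\tag{22}$$

*1) The optimum is not small.* If $Q_k(P)\le1$, then $\|P\|\le1/\tau_k$, and (22) gives $\rho(P)\le R^{O(1)}\tau_k^2$. By (8) and homogeneity, all $P\in\mathcal S_k$ satisfy

$$\big(w_i^TF_{[k]}(\bar a_j)\big)^2\le R^{O(1)}\tau_kQ_k(P)\le R^{O(1)}\epsilon\,Q_k(P),\qquad i\ne j.$$

Consequently the functional

$$\mathcal L_0[p]=\gamma\sum_{i\ne j}p(\bar a_j,w_i)$$

is feasible for some $\gamma=R^{-O(1)}$. Its quadratic form satisfies

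$$Z_0(B)=\gamma\sum_{i\ne j}(\bar A^{-1}B\bar A)_{ij}^2\ge R^{-O(1)}\operatorname{dist}(B,\mathcal D)^2.$$

As $\dim\mathcal D=n$, the $(n+1)$st smallest eigenvalue of $Z_0$ is at least $R^{-O(1)}$, and so is the optimum. At the chosen feasible point, the $(n+1)$st smallest eigenvalue of $Z$ is at least the objective value divided by $n+1$. Hence

$$\lambda_{n+1}(Z)\ge R^{-O(1)}.\tag{23}$$

*2) Every feasible $Z$ is small on $\mathcal D$.* Fix $i$, and write $f_i(z)=\sum_{l=1}^5c_lz^l$. Let $k$ be the largest index with $|c_k|\ge\tau_k$. It exists because $\max_l|c_l|=1$. All later coefficients have modulus below $\tau_k^3$.

Delete those later terms from the pair in Proposition 2(a), and divide the pair by $c_k$. The result $P\in\mathcal S_k$ satisfies

$$F_{[k]}(y)=(w_i^Ty)^k\bar a_i,\qquad\|P\|\le R^{O(1)}/\tau_k,\qquad\rho(P)\le R^{O(1)}\tau_k^2.$$

By (22), $Q_k(P)\le R^{O(1)}$.

For $0\le l\le5$, put

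$$\mu_l=\mathcal L\big[(\xi^T\bar a_i)^2(w_i^Ty)^{2l}\big].$$

The constraints of (11) give $\mu_l\ge0$, $\mu_0\le R^{O(1)}$ and $\mu_k\le R^{O(1)}\epsilon$. Apply the Cauchy–Schwarz inequality for $N$ to the fields $(w_i^Ty)^{l\pm1}\bar a_i$. It gives $\mu_l^2\le\mu_{l-1}\mu_{l+1}$ for $1\le l\le4$. Hence $\mu_1^k\le\mu_0^{k-1}\mu_k$, and

$$Z(\bar a_iw_i^T)=\mu_1\le R^{O(1)}\epsilon^{1/5}.$$

Any $B\in\mathcal D$ is a combination of the matrices $\bar a_iw_i^T$. The coefficients are its eigenvalues, so their moduli are at most $\|B\|_F$. Since $\sqrt Z$ is a seminorm,

$$Z(B)\le R^{O(1)}\epsilon^{1/5}\|B\|_F^2,\qquad B\in\mathcal D.\tag{24}$$

*3) Comparison of the subspaces.* We have $Z(B)\ge\lambda_{n+1}(Z)\operatorname{dist}(B,\mathcal T)^2$. By (23) and (24), every unit element of $\mathcal D$ lies within $R^{O(1)}\epsilon^{1/10}$ of $\mathcal T$. The two spaces have the same dimension, so (12) follows. ∎

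## Appendix D: Proof of Theorem 1

Condition on $G$ and $\theta$ satisfying Proposition 2. In steps 1–3, the hidden exponents do not depend on $C_1$.

*1) Estimating the moments.* By (16), $\mathbb Ee^{v^TAs_t}\le2$ for real $v$ with $\|v\|\le6u_0$. Let $u$ be complex with $\|u\|\le2u_0$. The $t$th summand in (13) has mean $\mathbb Ee^{u^TAs_t}$. Its second absolute moment equals

- $e^{u^*\Gamma u}\,\mathbb Ee^{v^TAs_t}$ with $v=2\operatorname{Re}u$, in the Gaussian case;
- $\mathbb Ee^{v^TAs_t}$ with $v_l=|1+u_l|^2-1$, in the Poisson case.

Both are at most 4. By independence, $\mathbb E|\hat\Phi(u)-\Phi(u)|^2\le4/K$.

Apply Cauchy's integral formula on polydiscs of radius $R^{-O(1)}$. Each derivative computed in the preprocessing step then has mean squared error at most $R^{O(1)}/K$. There are $R^{O(1)}$ such derivatives. If $K\ge R^{O(1)}\epsilon^{-486}$, Chebyshev's inequality makes all errors at most $\epsilon^{243}$, except with probability $R^{-4}$.

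If $m>n$ and $\Gamma=\sigma^2I$ is unknown, replace $\sigma^2$ in (13) by the smallest eigenvalue of $K^{-1}\sum_tx_tx_t^T$. The mean of this matrix has smallest eigenvalue $\sigma^2$. By the Chebyshev and Weyl inequalities, the error is at most $R^{O(1)}/\sqrt K$, except with probability $R^{-4}$. On the region considered, $e^{-\sigma^2u^Tu/2}$ and its derivatives are $R^{O(1)}$-Lipschitz in $\sigma^2$. The same accuracy therefore holds for a sample size of the same form.

Proposition 3 now gives (12).

*2) Diagonalization.* Write $\Pi_{\mathcal D}(\Xi)=\bar A\operatorname{diag}(c)\bar A^{-1}$. For $i\ne j$, the linear functional $c_i-c_j$ on $\mathcal D$ takes the value one at $\bar a_iw_i^T$. Thus $c_i-c_j$ is Gaussian with standard deviation at least $1/\|\bar a_iw_i^T\|_F\ge R^{-O(1)}$. Except with probability $R^{-4}$,

$$\Delta:=\min_{i\ne j}|c_i-c_j|\ge R^{-O(1)},\qquad\|\Xi\|_F\le R^{O(1)}.$$

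By (12),

$$\bar A^{-1}\Pi_{\mathcal T}(\Xi)\bar A=\operatorname{diag}(c)+E,\qquad\|E\|\le R^{O(1)}\epsilon^{1/10}.$$

For large $C_1$, $\|E\|<\Delta/4$. By the Bauer–Fike theorem and continuity, there is exactly one eigenvalue $\lambda$ within $\|E\|$ of each $c_i$. It is real, because nonreal eigenvalues come in conjugate pairs.

A unit eigenvector $v$ for $\lambda$ satisfies $(\lambda-c_l)v_l=(Ev)_l$ for every $l$. Its part outside coordinate $i$ therefore has norm at most $2\|E\|/\Delta$. After ordering and scaling, the computed eigenvectors lie within $R^{O(1)}\epsilon^{1/10}$ of the $\bar a_i$.

*3) Returning to the sensors.* We have $H=\nabla^2\Phi(0)=A\Sigma A^T$, where $\Sigma=\mathbb E\,ss^T$. Condition c2) gives $\operatorname{Var}z_{it}\ge1/M$. Conditioning on $b$ then gives

$$\Sigma\succeq\operatorname{diag}\big(\Pr(b_i=1)\operatorname{Var}z_{it}\big)\succeq\frac{I}{MR}.$$

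Hence $\|(GHG^T)^{-1}\|\le R^{O(1)}$ and

$$HG^T(GHG^T)^{-1}\bar a_i=a_i.$$

Replacing $H$ by $\hat H$ and $\bar a_i$ by its estimate changes the result by at most $R^{O(1)}\epsilon^{1/10}$. For large $C_1$, the error after normalization is below $R^{-2}$, up to sign. A nonnegative unit vector has entry sum at least one, and $\sqrt m\,R^{-2}<1$. The output step therefore selects the correct sign, and (14) holds. The total failure probability is at most $6R^{-4}\le1/R$.

*4) Running time.* Now fix $C_1$. Preprocessing takes $KR^{O(1)}$ operations. The first constraint of (11) confines the feasible set to a ball of radius $R^{O(1)}$.

Under the standard Gaussian expectation, the form $N$ has eigenvalues between $R^{-O(1)}$ and $R^{O(1)}$, as the Hermite basis shows. Also $Q_k(P)\ge\tau_k^2\|P\|^2$. The feasible set therefore contains a ball of radius $R^{-O(1)}$ around a small multiple of that expectation.

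Since the optimum is at least $R^{-O(1)}$, the ellipsoid method [27] finds a feasible point of half the optimal value in $R^{O(1)}$ operations. The remaining steps are linear algebra of size $R^{O(1)}$. On the failure event, the algorithm is stopped after the same number of operations. ∎

## Appendix E: Proof of Theorem 2

Let $v$ have positive entries and let $\tau>0$. Since $As\ge0$, Jensen's inequality gives

$$-\tau\,\mathbb E[v^TAs]\le\log\Phi(-\tau v)\le0.$$

In the Gaussian case, it follows that

$$\lim_{\tau\to\infty}\tau^{-2}\log\mathbb Ee^{-\tau v^Tx}=\tfrac12v^T\Gamma v.$$

These limits determine $\Gamma$. In either noise model, the expectation of (13) then determines $\Phi$ near zero. The number $n$ is the rank of $\nabla^2\Phi(0)$.

Suppose that two models have the same $\Phi$. By Proposition 1, their amplitude distributions have a common index $M$. Both models satisfy (4) for all large $R$.

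Run the algorithm with the exact derivatives of $\Phi$. By Propositions 2 and 3 and steps 2–3 of Appendix D, its output satisfies (14) for each model with probability at least $1-1/R$. For $R>2$, some output satisfies it for both. The normalized columns of the two mixing matrices therefore agree within $2/R$, up to order. Letting $R\to\infty$ shows that they coincide.

Finally, $\Phi$ determines the distribution of $As$. Since $A$ has full column rank, this determines the distribution of $s$ up to the same permutation and scaling. ∎
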